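# A One-Sample Cross Entropy Algorithm with Almost Sure Global Convergence at a Nearly Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** CE2-ND is the incremental cross entropy algorithm of Joseph and Bhatnagar. Its global convergence theorem postulates a Lyapunov function and bounded iterates, and gives no rate. We remove both postulates for every Borel objective with a well separated, nondegenerate global maximum. For a sufficiently large fixed weight parameter, the original recursions converge to the maximizer exactly when the step sizes used in model updates have an infinite sum, and we bound the error. We then add one scalar recursion, which rescales the threshold step and inflates the sampling covariance. The resulting algorithm converges globally and almost surely, with an error exponentially small in the accumulated step size. This order is optimal for the smoothed model update. For every $\delta>0$, a suitable schedule eventually gives error at most $\exp(-t/(\log t)^{1+\delta})$ after $t$ function evaluations, in every dimension.

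## 1 Introduction

The cross entropy (CE) method [10] optimizes a function by repeatedly fitting a probability model to its best samples. On a multimodal function it faces two difficulties. The model may settle near the wrong peak, and its covariance may collapse before the mean reaches the top of the right one. This paper shows that a CE algorithm with one sample per iteration can overcome both, and can do so at nearly geometric speed.

## 2 Problem Statement and Background

We seek the maximizer $x^*$ of $\mathcal H:\mathbb R^m\to\mathbb R$ from function values alone. Write $\mathcal H^*=\mathcal H(x^*)$.

**Assumption 1.** $\mathcal H$ is Borel, and $\sup_{\|x-x^*\|\ge\delta}\mathcal H(x)<\mathcal H^*$ for every $\delta>0$. In a neighbourhood of $x^*$ it is $\mathcal C^2$, and $B=-\nabla^2\mathcal H(x^*)$ is positive definite.

Away from $x^*$ there may be discontinuities, plateaus and infinitely many local maxima. The Griewank and Rastrigin functions are examples. An objective on a compact set with an interior maximizer can be extended by a constant below $\mathcal H^*$.

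The closest earlier result is Theorem 1 of Joseph and Bhatnagar [7]. It asserts almost sure convergence of CE2-ND for $\mathcal C^2$ objectives when the weight parameter and the initial variance are large. It assumes that the models stay in a compact set, that the thresholds are bounded, and that the mean field has a strict global Lyapunov function. No objective is shown there to satisfy the last hypothesis.

Other model based searches obtain global convergence through increasingly concentrated reference distributions [5, 6], and a single-sample scheme is given in [14]. Yi et al. [13] analyze isotropic sampling with annealed variance and temperature. For $\mathcal C^4$ objectives with a nondegenerate optimum, Dragomir, Portier and Priser [3] obtain mean squared error $O(t^{-4/(m+2)})$ by importance sampling from a mixture.

Known results on adaptive Gaussian models also include the following. Gissler [4] proves linear convergence of an evolution strategy, with high probability, from starts close to a local optimum. Kimura and Akimoto [8] treat full covariance adaptation with quantile weights on quadratics. They use infinite populations, and their convergence of the mean requires a hypothesis on the conditioning of the covariance.

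## 3 Our Contributions

Let $(\mu_t,\Sigma_t)$ be the model at time $t$, and put
$$\mathcal E_t=\|\mu_t-x^*\|^2+\operatorname{tr}\Sigma_t .$$
Let $\tau_t$ be the sum of the step sizes used in model updates up to time $t$.

1. **The original recursions (Theorem 1).** Almost surely, $\mathcal E_t\to0$ if and only if $\tau_t\to\infty$, with a polynomial error bound. We assume no Lyapunov function and no boundedness. The initial variance is arbitrary, and the step sizes need not be square summable.
2. **A nearly linear global rate (Theorem 2).** With one more scalar variable, $\log\mathcal E_t=-\Theta(\tau_t)$ almost surely. To our knowledge this is the first superpolynomial global rate for an incremental CE method on multimodal objectives. It requires no hypothesis on the conditioning of $\Sigma_t$.
3. **Two restrictions missing from [7] (Proposition 1).** The quantile and mixture parameters must not sum to more than one. The rule that triggers model updates needs a safeguard.

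Nondegeneracy of the maximum is not assumed in [7]. Here it takes the place of the Lyapunov hypothesis.

**Notation.** For $\theta=(\mu,\Sigma)$, let $f_\theta$ and $\mathrm P_\theta$ be the Gaussian density and law. Fix $\theta_0$ with $\Sigma_0\succ0$. The mixture $\widehat f_\theta=(1-\lambda)f_\theta+\lambda f_{\theta_0}$ has law $\widehat{\mathrm P}_\theta$. Conditional expectation given the history up to time $t$ is $\mathbb E_t$. The letters $c,C$ denote positive deterministic constants that may change from line to line.

## 4 Background and Motivation

Fix $\rho,\lambda\in(0,1)$ and $r>0$. At each iteration CE2-ND draws $X=X_{t+1}\sim\widehat f_{\theta_t}$, sets $w_{t+1}=e^{r\mathcal H(X)}\mathbb I_{\{\mathcal H(X)\ge\gamma_t\}}$, and computes
$$\gamma_{t+1}=\gamma_t+\beta_{t+1}\big[(1-\rho)\mathbb I_{\{\mathcal H(X)\ge\gamma_t\}}-\rho\,\mathbb I_{\{\mathcal H(X)\le\gamma_t\}}\big],\tag{1}$$
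$$\begin{aligned}\xi^{(0)}_{t+1}&=\xi^{(0)}_t+\beta_{t+1}w_{t+1}(X-\xi^{(0)}_t),\\ \xi^{(1)}_{t+1}&=\xi^{(1)}_t+\beta_{t+1}w_{t+1}\big[(X-\xi^{(0)}_t)(X-\xi^{(0)}_t)^\top-\xi^{(1)}_t\big],\end{aligned}\tag{2}$$
$$\theta_{t+1}=\theta_t+\beta_{t+1}U_{t+1}(\xi_t-\theta_t),\qquad \xi_t=(\xi^{(0)}_t,\xi^{(1)}_t).\tag{3}$$
The initial values are arbitrary, with $\xi^{(1)}_0\succeq0$. We cap the gain $\beta_{t+1}w_{t+1}$ at one so that covariances stay positive semidefinite. The cap acts only finitely often. A sample with $w_{t+1}>0$ is called *elite*.

**Assumption 2.** The sequence $\beta_t\in(0,1)$ is deterministic and non-increasing, $\sum\beta_t=\infty$, and $\beta_t\log t\to0$.

The square summable steps of [7] satisfy this. The logarithmic condition is familiar from stochastic approximation [2].

The variable $U_t\in\{0,1\}$ marks a model update, and we allow any adapted sequence. We call
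$$\tau_t=\sum_{k\le t}\beta_kU_k$$
the *clock*.

In [7], $U_t$ comes from a *comparison rule*. A second threshold $\gamma^p_t$ follows (1) with independent samples from $\widehat f_{\theta^p}$, where $\theta^p$ is the previous model. (We follow the text and Lemma 3 of [7], where $\gamma^p_t$ is tracked between updates.) A statistic $T_t$ averages, with gain $c$, the value $+1$ if $\gamma_t>\gamma^p_t$ and $-1$ otherwise. An update occurs when $T_{t+1}>\epsilon_1$, for a fixed $\epsilon_1\in(0,1)$. One then sets $\theta^p=\theta_t$, $\gamma^p_{t+1}=\gamma_t$, $T_{t+1}=0$ and $c=c_t$, where $c_t\to0$.

This rule can stop the clock, but a *time-out* repairs it. After an update at time $t$, force the next one within $N_t$ iterations, where $N_t$ is non-decreasing and $\sum\beta_t/N_t=\infty$. Monotonicity then gives $\tau_\infty=\infty$ on every path. If also $N_t\to\infty$, the gaps between updates tend to infinity, because the comparison needs at least $\epsilon_1/c$ iterations. One may instead use deterministic update times and dispense with the second sample.

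## 5 Proposed Algorithm: Scaled CE2-ND

Two features limit our error bound for CE2-ND. The threshold moves in steps of order $\beta_t$, however concentrated the model is. Also, the variance we can guarantee comes from elite samples of $f_{\theta_0}$, and these become rare.

We address both with a scalar $\nu_t$ that tracks the median of $|\mathcal H(X)-\gamma_t|$ under the model. Added covariance goes back at least to the noisy CE method [11]. The multiplicative rule is in the spirit of Rechenberg's step size control [9].

**Algorithm (scaled CE2-ND).** Fix $\kappa\in(0,1)$ and set $\nu_0=1$. At iteration $t$:

1. Put $\theta'_t=(\mu_t,\Sigma_t+\kappa\nu_tI)$ and draw $X_{t+1}\sim\widehat f_{\theta'_t}$.
2. Apply (1) with its increment multiplied by $\nu_t$. Apply (2) and (3) unchanged.
3. Put $\sigma_{t+1}=0$ if the sample came from the component $f_{\theta_0}$. Otherwise put $\sigma_{t+1}=1$ if $|\mathcal H(X_{t+1})-\gamma_t|>\nu_t$, and $\sigma_{t+1}=-1$ if not. Set
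$$\nu_{t+1}=\min\{1,\ \nu_t\exp(\kappa^2\beta_{t+1}\sigma_{t+1})\}.$$

To treat both algorithms together, we put $\nu_t\equiv1$ and $\theta'_t=\theta_t$ for the original one.

## 6 Convergence Analysis

Assumptions 1 and 2 are in force, and $\rho+\lambda<1$ unless stated otherwise.

We use the coordinates $B^{1/2}(x-x^*)$. The recursions keep their form, except that the inflation becomes $\kappa\nu_tB$. Put $G=\mathcal H^*-\mathcal H$ and $y_t=\mathcal H^*-\gamma_t$. Then $\nabla^2G(0)=I$, a sample is elite when $G(X_{t+1})\le y_t$, and
$$y_{t+1}=y_t+\beta_{t+1}\nu_t(\rho-e_{t+1}),\qquad \mathbb I_{\{G(X_{t+1})<y_t\}}\le e_{t+1}\le\mathbb I_{\{G(X_{t+1})\le y_t\}}.\tag{4}$$

For any $\eta\in(0,1/4]$ there are a $\mathcal C^2$ function $Q$ and a number $\Delta_0\in(0,1]$ such that
$$(1-\eta)I\preceq\nabla^2Q\preceq(1+\eta)I\ \text{ on }\mathbb R^m,\qquad Q=G\ \text{ on }\{G\le\Delta_0\}\cup\{Q\le\Delta_0\}.$$
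Indeed, take $Q=\frac12\|x\|^2+\phi(x/\delta)(G-\frac12\|x\|^2)$ with a smooth cutoff $\phi$ and small $\delta$. Define
$$V(\theta)=Q(\mu)+(\tfrac12-\eta)\operatorname{tr}\Sigma,\qquad s(\theta)=\|\Sigma^{1/2}\nabla Q(\mu)\|+\operatorname{tr}\Sigma .$$
The function $V$ is convex and comparable to $\|\mu\|^2+\operatorname{tr}\Sigma$. Moreover $s\le9V$, and the mean of $Q$ under $\mathrm P_\theta$ is at most $3V$.

We abbreviate
$$V_t=V(\theta_t),\quad V'_t=V(\theta'_t),\quad v_t=V(\xi_t),\quad s_t=s(\theta_t),\quad s'_t=s(\theta'_t).$$
The *length* of a window $[i,t]$ is $b(i,t)=\sum_{k=i}^{t-1}\beta_{k+1}$. Sums such as $\sum\beta e$ run over the window under discussion. Finally, put $\bar\beta_n=\sup_{k\ge n}\beta_k\log k$ and $S=e^{r\mathcal H^*}$. The noise estimates (A1)–(A3) are proved in the Appendix.

The weighted elite mean is
$$M(\theta,y)=\frac{\int_{G\le y}Qe^{-rG}\,d\widehat{\mathrm P}_\theta}{\int_{G\le y}e^{-rG}\,d\widehat{\mathrm P}_\theta},\qquad M_t=M(\theta'_t,y_t),$$
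with $0/0=0$. The first lemma shows that selection gains a multiple of the spread $s$. For related estimates without weights or mixture, see [1] and [8, Proposition 1].

**Lemma 1.** *Put $\delta_0=\frac14\min\{\rho,1-\lambda-\rho\}$ and $K=2/\delta_0$. There is $c_1\in(0,1)$, depending only on $m$ and $\rho$, such that $\mathrm P_\theta(Q\le c_1V)\le\rho/4$ whenever $\Sigma\succ0$.*

*Moreover, for each $K'\ge K+1$ one can choose $\eta$, $c_0>0$ and $0<\varepsilon_0\le\Delta_0/(1+9K')$, independently of $r$, so that the following hold when $\Sigma\succ0$ and $V\le\varepsilon_0$.*

*(a) $\mathrm P_\theta(|G-V|\le Ks)\ge3/4$, and*
$$\widehat{\mathrm P}_\theta(G\le V+Ks)\ge\rho+2\delta_0,\qquad \widehat{\mathrm P}_\theta\big(G\le\max\{V-Ks,c_1V\}\big)\le\rho-2\delta_0 .$$

*(b) $\mathrm P_\theta(|G-y|\le c_1s)\le1/4$ for every $y$.*

*(c) $M(\theta,y)\le V-c_0s$ for every $y\le V+K's$.*

*Proof.* Write $X=\mu+\Sigma^{1/2}Z$ with $Z$ standard normal. Put $a=\Sigma^{1/2}\nabla Q(\mu)/s$ and $\Lambda=\Sigma/s$. Taylor's formula gives
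$$N:=\frac{Q(X)-V}{s}=N_0+R,\qquad N_0=a^\top Z+\tfrac12(Z^\top\Lambda Z-\operatorname{tr}\Lambda),$$
with $|R|\le\eta(\frac12Z^\top\Lambda Z+\operatorname{tr}\Lambda)$. Since $\|a\|+\operatorname{tr}\Lambda=1$, we have
$$\mathbb EN_0=0,\qquad \mathbb EN_0^2\le1,\qquad \mathbb E|R|\le2\eta .$$

The admissible pairs $(a,\Lambda)$ with $\Lambda\succeq0$ form a compact set. For each of them $N_0$ is atomless and unbounded above. Hence, for small $c_1$ and uniformly in $(a,\Lambda)$,
$$\sup_x\mathrm P(|N_0-x|\le2c_1)\le\tfrac1{12},\qquad \mathrm P(N_0>K'+1)\ge p_0>0 .$$

Some coordinate satisfies $\mathbb EX_j^2\ge V/m$, and $Q(X)\ge\frac38X_j^2$. The real Gaussian laws with unit second moment form a compact family with no atom at zero. The first assertion follows after decreasing $c_1$.

Choose $\eta\le\min\{p_0/8,c_1/24\}$. Then choose $\varepsilon_0$ so small that $\mathrm P_\theta(Q>\Delta_0)\le1/12$ and $\mathrm P_{\theta_0}(G\le\varepsilon_0)\le\rho/4$. Part (a) follows from the first assertion and $\mathrm P(|N|\ge K)\le\delta_0$. Part (b) follows from $\mathrm P(|R|>c_1)\le1/12$.

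For (c), observe that
$$\mathbb E[N\mathbb I_{\{N\le K'\}}]\le2\eta-\mathrm P(N>K')\le4\eta-p_0\le-p_0/2 .$$
Let $A=\{Q\le V+K's\}$, on which $Q=G$. For small enough $\varepsilon_0$,
$$\int_A(Q-V)\,d\widehat{\mathrm P}_\theta\le-\tfrac12(1-\lambda)p_0s+K's\,\mathrm P_{\theta_0}(A)\le-c_0s .$$
So the conditional mean of $Q$ on $A$ is at most $V-c_0s$. Reweighting by $e^{-rQ}\mathbb I_{\{Q\le y\}}$, a non-increasing function of $Q$, cannot increase this mean. ∎

We fix $K'$ as specified in Step 4 of the proof of Theorem 2. It depends only on $m,\rho,\lambda,B$. The next lemma reduces the matrix recursions to scalar inequalities.

**Lemma 2.** *For all large $t$,*
$$\begin{aligned}v_{t+1}&\le v_t+\beta_{t+1}w_{t+1}\big(Q(X_{t+1})-v_t\big),\\ V_{t+1}&\le V_t+\beta_{t+1}U_{t+1}(v_t-V_t).\end{aligned}\tag{5}$$
*Almost surely, the following holds for all large $i$. If $b(i,t)\le D$ and $y_k\le\bar y$ on $[i,t)$, where $0<\bar y\le\Delta_0$, then*
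$$v_t\le\Pi v_i+(1-\Pi)\max_{i\le k<t}M_k+C(D+3)\,\bar y\,\bar\beta_i^{1/2}.\tag{6}$$
*Here $\Pi=\prod(1-\beta w)\le\exp(-w_0\sum\beta e)$ and $w_0=Se^{-r\Delta_0}$.*

*Proof.* Put $g=\beta_{t+1}w_{t+1}$ and $d=X_{t+1}-\xi^{(0)}_t$. For large $t$ we have $g\le\eta/2$, so
$$\tfrac12(1+\eta)g+\tfrac12-\eta\le\tfrac12(1-\eta).$$
The upper Hessian bound therefore gives
$$v_{t+1}\le(1-g)v_t+g\Big[Q(\xi^{(0)}_t)+\nabla Q(\xi^{(0)}_t)^\top d+\tfrac{1-\eta}2\|d\|^2\Big].$$
By the lower Hessian bound, the bracket is at most $Q(X_{t+1})$. The second inequality in (5) is convexity of $V$.

To obtain (6), write $Q(X_{k+1})=M_k+(Q(X_{k+1})-M_k)$ and iterate (5). Let $\bar y_k=\max_{i\le j\le k}y_j$. The variables
$$\mathbb I_{\{0<y_k\le\Delta_0\}}\,w_{k+1}\big(Q(X_{k+1})-M_k\big)/(S\bar y_k)$$
are martingale differences bounded by one, so (A3) bounds their weighted partial sums. Their coefficients $S\bar y_k^+\prod_{k<j<t}(1-\beta_{j+1}w_{j+1})$ are non-decreasing in $k$ and at most $S\bar y$. Summation by parts proves (6). Finally, $w\ge w_0e$ on the window. ∎

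Fix $\varepsilon\le\varepsilon_0/2$ so small that $V_t,v_t\le\varepsilon$ implies
$$V_{t+1}\le V_t+\delta_0\beta_{t+1},\qquad V_{t+1}+Ks_{t+1}\ge V_t+Ks_t-\delta_0\beta_{t+1}.\tag{7}$$
This is possible because $\|\mu_{t+1}-\mu_t\|\le C\sqrt\varepsilon\,\beta_{t+1}$ and $\Sigma_{t+1}\succeq(1-\beta_{t+1})\Sigma_t$. Both one-sided changes are thus at most $C\varepsilon\beta_{t+1}$. Put
$$\Delta=\varepsilon/8,\qquad r^*=\frac2\Delta\log\frac{48\,(1+V(\theta_0))}{\varepsilon\lambda\,\mathrm P_{\theta_0}(G\le\Delta/2)} .$$
We always take $\kappa$ so small that $V'_t\le V_t+\varepsilon$.

For the scaled algorithm, call a time $t$ *rising* if $\mathrm P_{\theta'_t}(|G-y_t|\le\nu_t)\le1/4$, and *falling* if this probability is at least $3/4$. In these cases $\mathbb E_t\sigma_{t+1}\ge(1-\lambda)/2$ and $\mathbb E_t\sigma_{t+1}\le-(1-\lambda)/2$, respectively.

The next lemma is the global part of the analysis. Its use of a running maximum follows an idea of Tsitsiklis [12].

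**Lemma 3.** *Let $r\ge r^*$. For both algorithms, $\theta_t$ and $\xi_t$ are almost surely bounded. Almost surely on $\{\tau_\infty=\infty\}$, we have $V_t,v_t\le\varepsilon$ for all large $t$.*

*Proof.* Define
$$\zeta_{k+1}=\frac{w_{k+1}Q(X_{k+1})\,\mathbb I_{\{G(X_{k+1})>\Delta\}}}{1+V'_k},\qquad Y_{k+1}=\zeta_{k+1}-\frac\varepsilon8\,w_{k+1}\mathbb I_{\{y_k>\Delta\}} .$$
If $y_k\le\Delta$, then $Y_{k+1}=0$. Otherwise
$$\mathbb E_kw_{k+1}\ge Se^{-r\Delta/2}\lambda\,\mathrm P_{\theta_0}(G\le\Delta/2),\qquad \mathbb E_k\zeta_{k+1}\le3(1+V(\theta_0))Se^{-r\Delta}.$$
The choice of $r^*$ then gives $\mathbb E_kY_{k+1}\le-c$. Also $|Y_{k+1}|\le C(1+\|Z\|^2)$, where $Z$ is the standard normal vector generating the sample. Hence $\mathbb E_ke^{uY_{k+1}}\le1$ for all $u$ in a fixed interval $[0,u_0]$. By (A1), $\sum\beta Y\le C\bar\beta_i$ on every window starting at a large time $i$.

Let $R_{n,t}=\max_{n\le k\le t}(1+V'_k)$. For $n\le k<t$,
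$$w_{k+1}Q(X_{k+1})\le\tfrac\varepsilon8w_{k+1}+R_{n,t}\zeta_{k+1}\le R_{n,t}\big(\tfrac\varepsilon4w_{k+1}+Y_{k+1}\big).$$
Iterating (5) and summing by parts, we get for large $n$
$$v_t\le v_n\prod_{k=n}^{t-1}(1-\beta_{k+1}w_{k+1})+\big(\tfrac\varepsilon4+C\bar\beta_n\big)R_{n,t}.\tag{8}$$
Since $V_t\le\max\{V_n,v_n,\dots,v_{t-1}\}$, this yields $R_{n,t}\le2+V_n+v_n+\frac12R_{n,t}$. Boundedness follows.

Now let $\tau_\infty=\infty$, so that $\limsup V_t\le\limsup v_t$. If $\sum\beta w=\infty$, then (8) gives
$$\limsup v_t\le\tfrac\varepsilon4(2+\limsup V_t),$$
and both upper limits are below $\varepsilon$.

Suppose instead that $\sum\beta w<\infty$. Considering $y_k\le\Delta$ and $y_k>\Delta$ separately shows $\mathbb E_kw_{k+1}\ge c\,\mathbb E_ke_{k+1}$. So (A2) gives $\sum\beta\,\mathbb E_kw<\infty$ and $\sum\beta e<\infty$. By (4), $y_t$ has a limit in $(-\infty,\infty]$. A positive limit would bound $\mathbb E_kw_{k+1}$ away from zero. Therefore $\lim y_t\le0$ and $\sum\beta\nu<\infty$, which is impossible for the original algorithm.

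For the scaled algorithm, the elite samples are then eventually bounded. Thus $\xi_t$ converges to some $\xi_\infty$, and $\theta_t\to\xi_\infty$. If $V(\xi_\infty)=0$, the lemma holds. Otherwise the first assertion of Lemma 1 provides $\delta>0$ such that every late time with $\nu_t\le\delta$ is rising. Applying (A3) on unit windows gives $\liminf\nu_t>0$. This contradicts $\sum\beta\nu<\infty$. ∎

We can now treat the original recursions.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\rho+\lambda<1$ and $r\ge r^*$. Run (1)–(3) with any adapted update rule. Almost surely,*
$$\theta_t\to(x^*,0)\quad\Longleftrightarrow\quad\tau_\infty=\infty .$$
*On this event there is a finite random $n_0$ such that, for all $t>n\ge n_0$,*
$$\mathcal H^*-\mathcal H(\mu_t)+\mathcal E_t\le C\big[(\tau_t-\tau_n)^{-4/m}+\bar\beta_n^{\,p}\big],\qquad p=\min\Big\{\frac2m,\frac4{m+4}\Big\}.\tag{9}$$
*In particular, CE2-ND with a time-out converges to the global maximizer almost surely.*

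*Proof.* Recursion (3) gives
$$\Sigma_t\succeq\prod_{k\le t}(1-\beta_kU_k)\,\Sigma_0 .\tag{10}$$
So $\tau_\infty=\infty$ is necessary. Assume it from now on, and work at times when Lemma 3 applies.

*Step 1: the threshold.* Put $z_t=y_t-V_t-Ks_t$. If $z_k>0$, Lemma 1(a) gives $\mathbb E_ke_{k+1}\ge\rho+2\delta_0$. Hence, if $z>0$ on $[i,t)$, then (4), (7) and (A2) give
$$z_t\le z_i-\tfrac12\delta_0\,b(i,t)+C\bar\beta_i .$$
Every run of positive values therefore ends. A late run beginning at $i$ has $z_i\le2\beta_i$, so its height and length are at most $C\bar\beta_i$.

The same argument applies to $c_1V_t-y_t$. Thus, for large $n$ and $b(n,t)\ge1$,
$$c_1V_t-\omega\le y_t\le V_t+Ks_t+\omega,\qquad \omega=C\bar\beta_n .\tag{11}$$

Fix a level $\ell$ with $A\bar\beta_n^{\,p}\le\ell\le\varepsilon$, where $A$ is a large constant. Then $\ell$, $\ell^{m/2}$ and $\ell^{1+m/4}$ all exceed a large multiple of $\bar\beta_n$. Suppose that (11) and $V_t,v_t\le\ell$ hold for all $t\ge n_1$. We show that the bound improves to $0.7\ell$ within clock time $C\ell^{-m/4}$.

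*Step 2: the mixture supplies variance.* Suppose $\tau_t-\tau_{n_1}\ge1$ and $V_t\ge\ell/2$. By (5), $V_k\ge\ell/4$ for every $k\le t$ with $\tau_t-\tau_k\le1/4$. At these times $c_1\ell/8\le y_k\le C\ell$.

For a unit vector $u$, let $\zeta^u_{k+1}$ be the indicator of the event
$$0<y_k\le\Delta_0,\qquad G(X_{k+1})\le y_k,\qquad |u^\top(X_{k+1}-\xi^{(0)}_k)|\ge\sqrt{y_k}/4 .$$
The ball of radius $\sqrt{y_k}$ about the origin is elite, and the last condition leaves a fixed fraction of it. So the component $f_{\theta_0}$ ensures $\mathbb E_k\zeta^u_{k+1}\ge c\ell^{m/2}$.

Take $j\le t$ with $\tau_t-\tau_j\le1/8$, and choose $i$ with $b(i,j)\in[1/16,1/8]$. By (A2), $\sum\beta\zeta^u\ge c\ell^{m/2}$ on $[i,j]$, simultaneously for all $u$ in a fixed finite net of the unit sphere.

Elite samples satisfy $\|X_{k+1}-\xi^{(0)}_k\|\le C\sqrt\ell$, so a sufficiently fine fixed net controls every direction. Their weights are at least $w_0$, and the discount factors on $[i,j]$ are bounded below. Hence (2) gives $\xi^{(1)}_j\succeq c\ell^{1+m/2}I$. Averaging over these $j$ in (3) gives $\Sigma_t\succeq c\ell^{1+m/2}I$.

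Since $V_t\ge\ell/2$, either $\operatorname{tr}\Sigma_t\ge c\ell$ or $\|\nabla Q(\mu_t)\|\ge c\sqrt\ell$. In both cases
$$s_t\ge c\ell^{1+m/4}\ge\omega .$$

*Step 3: lowering the level.* If $s_t\ge\omega$, then (11) and Lemma 1(c) give $M_t\le V_t-c_0s_t$. If $s_t<\omega$, then $M_t\le y_t^+\le V_t+(K+1)\omega$. Together with Step 2, this shows that after one unit of clock time
$$M_t\le\max\{V_t-h,\ 0.6\ell\},\qquad h=c\ell^{1+m/4}\le\ell/10 .$$

Suppose that $V_t,v_t\le L$ from some such time on, where $0.7\ell\le L\le\ell$. Then $M_t\le L-h$. By (4), $\sum\beta e\ge\rho\,b(i,t)-2$. So $\Pi\le1/4$ in (6) on windows of a sufficiently large constant length. After one such window, and at all later times,
$$v_t\le L-\tfrac34h+C\ell\bar\beta_n^{1/2}\le L-\tfrac12h .$$
After one further unit of clock time, (5) gives $V_t\le L-h/4$.

A bounded amount of clock time thus lowers the common bound by $h/4$. After $O(\ell/h)$ repetitions it reaches $0.7\ell$, as claimed.

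Apply this with $\ell=0.7^j\varepsilon$ for $j=0,1,\dots$ and sum the geometric series of clock times. This proves (9). Letting $t\to\infty$ and then $n\to\infty$ proves convergence. ∎

We now state the main theorem.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\rho+\lambda<1$ and $r\ge r^*$. There is $\kappa^*>0$ such that each $\kappa\in(0,\kappa^*]$ admits a deterministic $c_*>0$ with the following property.*

*Run scaled CE2-ND with any adapted update rule for which $\tau_\infty=\infty$ and the gaps between updates tend to infinity. Then $\theta_t\to(x^*,0)$, and almost surely*
$$-1\le\liminf_{t\to\infty}\frac{\log\mathcal E_t}{\tau_t}\le\limsup_{t\to\infty}\frac{\log\mathcal E_t}{\tau_t}\le-c_* .$$
*Moreover, $\mathcal H^*-\mathcal H(\mu_t)$, $|\mathcal H^*-\gamma_t|$ and $\nu_t$ are $O(\mathcal E_t)$.*

*Proof.* The lower bound follows from (10). For the upper bound, we show that $\nu_t$ becomes comparable to
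$$\varsigma_t=s_t+\kappa V_t .$$

All statements concern large times, and a superscript $\circ$ marks a value at the start of a window. In Steps 0–4, the constants $c,C,c_2,C_2$ and those implied by $O(\cdot)$ depend only on $m,\rho,\lambda,B$. Terms $o(1)$ tend to zero in time, with $\kappa$ fixed.

Since the gaps tend to infinity, the clock advances by $o(1)$ on windows of bounded length, and $\tau_t=o(b(0,t))$. On such windows, (A3) lets us replace $e$ and $\sigma$ by their conditional means with error $o(1)$.

*Step 0: rising and falling times.* The definitions give
$$0\le V'-V\le C\kappa\nu,\qquad c\big(s+\sqrt{\kappa\nu V}\big)\le s'\le C\big(s+\sqrt{\kappa\nu V}+\kappa\nu\big).\tag{12}$$
For the lower bound, use $s'\ge s$, $s'\ge c\sqrt{\kappa\nu Q(\mu)}$ and $s'\ge\operatorname{tr}\Sigma+c\kappa\nu$.

In particular, there is $c_2\in(0,1)$ such that $\nu\le c_2\varsigma$ implies $\nu\le c_1s'$. Lemma 1(a,b) now shows that a time is
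$$\begin{aligned}&\text{rising if }\ \nu\le c_2\varsigma\ \text{ or }\ |y-V'|>Ks'+\nu,\\ &\text{falling if }\ \nu\ge|y-V'|+Ks'.\end{aligned}\tag{13}$$
A time with $|y|>J\nu$ is also rising, where $J=C/\kappa\ge1$. Indeed, if the second rising condition fails, then $|y|\le(1+9K)V'+\nu$, which forces $\nu\le c_2\kappa V$.

The sequence $y_t$ is bounded. It increases when negative. Above $\Delta_0$ we have $\mathbb E_te_{t+1}\ge\rho+2\delta_0$, so (A2) applied to $\nu_te_{t+1}$ bounds its upward excursions.

*Step 1: the ratio $W_t=\max\{v_t,|y_t|\}/\nu_t$ is bounded.* Use consecutive windows of length $L+o(1)$, where $L=100J/\rho$. Since $\kappa^2L=O(\kappa)$, we have $\nu^\circ/2\le\nu\le2\nu^\circ$ on each window, and $y$ varies by at most $3L\nu^\circ$.

We also have $v_{k+1}\le\max\{v_k,|y_k|\}$. This follows from (5) if $y_k\le\Delta_0$, and from $v_{k+1}\le\varepsilon$ otherwise.

Windows with $\nu^\circ\ge1/2$ have uniformly bounded $W$. In all other windows the cap on $\nu$ is inactive, and there are two cases.

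(i) Suppose that $|y|>J\nu$ throughout, or that $\sum\beta e<1$. In the latter case, (4) gives
$$y_k-y_j\ge\nu^\circ\big(\tfrac12\rho\,b(j,k)-2\big)\qquad(j<k).$$
So the times with $|y|\le J\nu$ lie in a subwindow of length at most $L/8$. In either case at least seven eighths of the window is rising, and $\log\nu$ increases by at least $c\kappa^2L$. Meanwhile $\max\{v,|y|\}$ increases by at most $3L\nu^\circ$.

(ii) Otherwise $\sum\beta e\ge1$, and $|y|\le4L\nu^\circ$ throughout. The final value of $v$ is then at most $e^{-w_0}v^\circ+4L\nu^\circ$. This follows from (5) if $y\le\Delta_0$ throughout, and from $v\le\varepsilon\le\Delta_0\le4L\nu^\circ$ if not. Meanwhile $\log\nu$ decreases by at most $2\kappa^2L$, which is below $w_0/2$ for small $\kappa$.

In both cases the final value of $W$ is at most $\vartheta W^\circ+CL$, for a fixed $\vartheta<1$. So $W_t$ is bounded.

By (3), on a window of bounded length $\mu$ now varies by $o(\sqrt{V^\circ+\nu^\circ})$ and $\Sigma$ by $o(V^\circ+\nu^\circ)$. Consequently,
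$$V,\ s\text{ and }\varsigma\text{ vary by }o(\varsigma^\circ+\nu^\circ).\tag{14}$$

*Step 2: $\nu$ is not too small.* Use unit windows. If $\varsigma^\circ/\nu^\circ\ge2/c_2$, the whole window is rising by (13) and (14), so $\varsigma/\nu$ contracts by a fixed factor. Otherwise the ratio stays below $3/c_2$ on that window. Hence eventually
$$\varsigma\le4\nu/c_2,\qquad V\le C\nu/\kappa,\qquad s'\le C\nu .\tag{15}$$

*Step 3: the threshold follows the model.* Put
$$\chi=(|y-V'|-Ks')/\nu .$$
This is bounded by Steps 1 and 2. On a window of length $1/20+o(1)$, $y$ moves by at most $\nu^\circ/10$. The quantities $\nu$, $V'$ and $s'$ move by $(O(\kappa^2)+o(1))\nu^\circ$.

If $\chi^\circ\ge1/5$, then $y$ stays on one side of $[V'-Ks',V'+Ks']$. By Lemma 1(a) and (4), the numerator of $\chi$ decreases by at least
$$\big(\delta_0/10-O(\kappa^2)-o(1)\big)\nu^\circ .$$
If $\chi^\circ\le2$, the change of denominator affects $\chi$ by $O(\kappa^2)$. If $\chi^\circ>2$, the whole window is rising, so the final denominator is at least $(1-o(1))\nu^\circ$, even when the cap acts. For small $\kappa$, then, $\chi$ decreases by at least $\delta_0/20$.

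If $\chi^\circ<1/5$, then $\chi\le1/3$ on the window. It follows that eventually, at all times,
$$|y-V'|\le Ks'+\nu/2 .\tag{16}$$

*Step 4: $\nu$ is not too large.* By (12), for small $\kappa$ there is $C_2$ such that $\nu\ge C_2\varsigma$ implies $\nu\ge4Ks'$. Such times are falling, by (13) and (16).

The inequality $\nu\ge C_2\varsigma$ cannot hold at all large times. If it did, $\nu_t$ would decay exponentially in $b(0,t)$. But (10) gives $\varsigma_t\ge\operatorname{tr}\Sigma_t\ge e^{-o(b(0,t))}$. Thus $\varsigma/\nu>1/C_2$ infinitely often.

Within a unit window, this ratio stays above $e^{-2\kappa^2}\varsigma^\circ/\nu^\circ-o(1)$. If it starts below $1/(2C_2)$, the window is falling, and the ratio ends above $e^{c\kappa^2}\varsigma^\circ/\nu^\circ-o(1)$. Hence eventually $\varsigma/\nu\ge1/(4C_2)$.

This means $\nu\le Cs$ or $\nu\le C\kappa V$. In either case (12) gives $\nu\le Cs'$. Together with (15) and (16), we obtain
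$$c\kappa V\le\nu\le CV,\qquad \nu\le Cs',\qquad |y-V'|\le K's'.\tag{17}$$
Here $K'\ge K+1$ depends only on $m,\rho,\lambda,B$. It does not depend on $\eta$, $r$ or $\kappa$, so fixing it in Lemma 1 involves no circularity.

*Step 5: contraction.* By Lemma 1(c), (12) and (17),
$$M_t\le V'_t-c_0s'_t\le V_t+C\kappa\nu_t-c\,c_0\nu_t\le(1-2c_*)V_t$$
for small $\kappa$, where $c_*$ is a fixed positive multiple of $\kappa$.

We have $|y_t|/\nu_t\le C/\kappa$. So the increments of $y_t/\nu_t$ equal $\beta_{t+1}(\rho-e_{t+1}+O(\kappa))$, and
$$\sum\beta e\ge\tfrac12\rho\,b(i,t)-C/\kappa .$$

Apply (6) on a window of length $D+o(1)$ ending at $t$. There $V_k=(1+o(1))V_t$ and $y_k\le CV_t$. Also $v_i/V_t$ is bounded, by Step 1 and (17). Choosing $D$ large, possibly depending on the sample path, gives
$$v_t\le(1-c_*)V_t\quad\text{for all large }t .$$
Now (5) yields $V_{t+1}\le(1-c_*\beta_{t+1}U_{t+1})V_t$, which proves the upper bound. The remaining assertions follow from (17) and $G(\mu_t)\le V_t$. ∎

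### 6.1 Discussion of Theorems 1 and 2

The theorems translate into rates per function evaluation.

**Corollary 1.** *Let Assumption 1 hold, with $\rho+\lambda<1$ and $r\ge r^*$. The following hold almost surely.*

*(i) For CE2-ND with $\beta_t=(t+1)^{-a}$, $0<a<1$, and bounded gaps between updates,*
$$\mathcal E_t=O\big(t^{-4(1-a)/m}+(t^{-a}\log t)^p\big).$$

*(ii) Let $\delta>0$ and $\kappa\le\kappa^*$. For scaled CE2-ND with $\beta_t=(\log(t+2))^{-1-\delta/3}$ and gaps of order $(\log t)^{\delta/3}$,*
$$\mathcal H^*-\mathcal H(\mu_t)+\mathcal E_t\le\exp\big(-t/(\log t)^{1+\delta}\big)\quad\text{for all large }t .$$

*Proof.* For (i), take $n=\lfloor t/2\rfloor$ in (9). In (ii), $\tau_t$ has order $t/(\log t)^{1+2\delta/3}$. ∎

These rates are asymptotic. The thresholds $r^*,\kappa^*$ and the time needed to find the right peak depend on the objective and on the dimension. Theorem 2 concerns the scaled algorithm only.

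Finally, we explain the two restrictions that do not appear in [7].

**Proposition 1.** *Consider the original recursions under Assumptions 1 and 2.*

*(i) If $\rho+\lambda>1$, then almost surely $\Sigma_t\not\to0$, for every $r$ and every update rule.*

*(ii) Let $\rho+\lambda<1$, $r\ge r^*$ and $\beta_{t+1}/\beta_t\to1$. Suppose that $\mathcal H$ is continuous and bounded, with $\limsup_{\|x\|\to\infty}\mathcal H>\inf\mathcal H$. Then the comparison rule without a time-out has $\mathrm P(\tau_\infty<\infty)>0$.*

An example for (ii) is $\mathcal H(x)=(1-\|x\|^2)e^{-\|x\|^2}$.

*Proof.* (i) By (10), we may assume $\tau_\infty=\infty$. Choose $y_*>0$ with $1-\lambda+\lambda\mathrm P_{\theta_0}(G\le y_*)<\rho$. Below $y_*$, the threshold has a uniformly positive drift. The argument of Step 1 of Theorem 1 gives $\liminf y_t\ge y_*$.

The component $f_{\theta_0}$ then produces, with probability bounded below, samples with $G\le y_*/2$ that lie at least a fixed distance from $\xi^{(0)}_t$. By (2) and (A3), $\liminf\operatorname{tr}\xi^{(1)}_t>0$. By (3), the same holds for $\operatorname{tr}\Sigma_t$.

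(ii) Suppose $\tau_\infty=\infty$ almost surely. The proof of Theorem 1 then gives $V_t,v_t,y_t\to0$. Put $y^p=\mathcal H^*-\gamma^p$.

All sampling densities are positive. So finitely many samples can be prescribed to lie in sets of positive measure, with positive probability. In particular, $y$ and $y^p$ can each be moved up or down within $(0,\sup G)$.

Choose $y_1\in(0,\Delta_0)$ with $\mathrm P_{\theta_0}(G\le y_1)<\rho/2$. Choose $y_2$ with $\liminf_{\|x\|\to\infty}G<y_2<\sup G$. Start at a late time when $V$ and $v$ are very small, and prescribe the following.

1. Raise $y$ just above $y_2$ with non-elite samples. This leaves $\xi$ unchanged and $V$ small.
2. Draw one elite sample $X$ of very large norm.
3. Using samples from a bounded set, keep $y$ near $y_2$. Bring $y^p$ above it and hold it there until the next update.

The waiting time in the third stage is bounded independently of $\|X\|$. Hence the new mean can be made arbitrarily large, while the saved model $\theta^p$ still has small $V$. We can therefore arrange
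$$\widehat{\mathrm P}_\theta(G\le y_1)<\rho<\widehat{\mathrm P}_{\theta^p}(G<y_1/2).$$

After the update, $|y-y^p|\le\max\{\rho,1-\rho\}\beta_t$. One step raising $y$ and lowering $y^p$ gives $y^p<y$. Keep $y$ near $y_2$, lower $y^p$ to about $y_1/2$, and hold both there until a very late time. No update occurs meanwhile.

From then on, the displayed inequalities and the probability bound behind (A2) keep $y^p<3y_1/4<y$ forever, with conditional probability at least $1/2$. On this event the model is never updated again, a contradiction. ∎

## 7 Conclusion

For objectives with a well separated, nondegenerate maximum, the CE2-ND recursions converge globally without a Lyapunov or stability hypothesis, provided that $\rho+\lambda<1$, the fixed weight parameter is large, and the update clock diverges. One additional scale variable makes the error exponentially small in that clock, which gives a nearly linear rate in function evaluations. Degenerate maxima, constant step sizes and the boundary case $\rho+\lambda=1$ are not covered.

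## Appendix: Noise Estimates

The following are standard exponential martingale bounds. The adapted sequences may depend on the starting time $i$.

Suppose $\mathbb E_ke^{uY_{k+1}}\le1$ for all $k\ge i$ and $0\le u\le u_i$, where $u_i$ is deterministic. Since $\beta$ is non-increasing,
$$\exp\Big(\frac{u_i}{\beta_i}\sum_{k=i}^{t-1}\beta_{k+1}Y_{k+1}\Big)$$
is a nonnegative supermartingale in $t$. By the maximal inequality, with conditional probability at least $1-i^{-3}$,
$$\sum_{k=i}^{t-1}\beta_{k+1}Y_{k+1}\le3\bar\beta_i/u_i\quad\text{for all }t>i .\tag{A1}$$
By the Borel–Cantelli lemma, this holds almost surely for all large $i$.

Let $\zeta_{k+1}\in[0,1]$ be adapted, and let $\delta\in(0,1]$ be deterministic, possibly depending on $i$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that
$$Y_{k+1}=\pm(\zeta_{k+1}-\mathbb E_k\zeta_{k+1})-\delta\,\mathbb E_k\zeta_{k+1}$$
satisfies the hypothesis with $u_i=\delta$. Hence almost surely, for all large $i$ and all $t>i$,
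$$\Big|\sum_{k=i}^{t-1}\beta_{k+1}(\zeta_{k+1}-\mathbb E_k\zeta_{k+1})\Big|\le\delta\sum_{k=i}^{t-1}\beta_{k+1}\mathbb E_k\zeta_{k+1}+\frac{3\bar\beta_i}\delta .\tag{A2}$$
Taking $\delta=\bar\beta_i^{1/2}$ gives
$$\Big|\sum_{k=i}^{t-1}\beta_{k+1}(\zeta_{k+1}-\mathbb E_k\zeta_{k+1})\Big|\le\big(b(i,t)+3\big)\bar\beta_i^{1/2}.\tag{A3}$$
After an affine rescaling, (A3) applies to any uniformly bounded adapted sequence.
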